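\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\textbf{The Price of Linearization in Monotone Online Conformal Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Lu and Yang observed that copies of gradient descent targeting different confidence levels can output confidence sets that are not nested. They attributed this to loss linearization, and gave a deterministic, monotone, non-linearized Follow the Regularized Leader (FTRL) algorithm with $O(\sqrt T)$ regret at every level. We determine how much of their result survives linearization.
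\begin{itemize}
\item Linearization is compatible with monotonicity. If the target level is dithered by a low-discrepancy sequence, separate copies of gradient descent never cross. Every level has regret $O(\sqrt T\log^{1/4}T)$ and keeps a coverage frequency guarantee.
\item The extra factor is necessary. Every deterministic, monotone, linearized FTRL algorithm has regret $\Omega(\sqrt T\log^{1/4}T)$ at some level, however its regularizers depend on the round and the level.
\end{itemize}
The lower bound brings Roth's method from discrepancy theory to the adversary's value function. Under distribution shift the price becomes polynomial, and it applies to copies with arbitrary memory: the strongly adaptive regret of any deterministic monotone first-order method exceeds the square-root rate by a factor $\Omega(T^{1/10})$. Without linearization, a factor $O(\sqrt{\log T})$ suffices.
\end{abstract}

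\section{Introduction}

A predictor that serves users with different risk tolerances should give them consistent answers. In particular, its $90\%$ confidence set should contain its $80\%$ confidence set. This is automatic in offline conformal prediction (CP). The standard online methods, which tune each level by its own feedback, do not ensure it.

We use the online CP protocol of Zhang, Lu and Yang \cite{zly}, stated in terms of scores. In each round $t=0,\ldots,T-1$:
\begin{enumerate}
\item The algorithm chooses a threshold $r_t(\alpha)\in\mathbb R$ for each confidence level $\alpha\in[0,1]$. The confidence set consists of the labels with score at most $r_t(\alpha)$.
\item Nature reveals the true score $r^*_t\in[0,R]$. This determines the \emph{coverage bit} $c_t(\alpha)=\one[r^*_t\le r_t(\alpha)]$.
\end{enumerate}
The algorithm is \emph{monotone} if $r_t(\alpha)$ is nondecreasing in $\alpha$, in every round and on every score sequence. With the quantile loss $l_\alpha(r,r^*)=(\one[r\ge r^*]-\alpha)(r-r^*)$, its regret on a time interval $I$ is
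\[
\reg_I(\alpha)=\sum_{t\in I}l_\alpha(r_t(\alpha),r^*_t)-\min_{u\in[0,R]}\sum_{t\in I}l_\alpha(u,r^*_t).
\]
We write $\reg_T(\alpha)$ when $I$ is the whole horizon.

\subsection{Background}

The number $g_t(\alpha)=c_t(\alpha)-\alpha$ is a subgradient of the loss at $r_t(\alpha)$. We consider two classes of algorithms that use only these subgradients.
\begin{itemize}
\item In a \emph{first-order family}, each level runs its own copy of an algorithm, and $r_t(\alpha)$ is a function of $c_0(\alpha),\ldots,c_{t-1}(\alpha)$. The function may depend arbitrarily on $\alpha$, $t$ and $T$. Separate copies of online gradient descent (OGD) \cite{gc}, with any step sizes, are an example.
\item \emph{Linearized FTRL} is the first-order family
\[
r_t(\alpha)\in\argmin_r\Big[\psi_{t,\alpha}(r)+r\sum_{i<t}g_i(\alpha)\Big],
\]
with arbitrary data-independent regularizers $\psi_{t,\alpha}$, which may encode constraints, and a fixed tie-breaking rule. A minimizer cannot increase when the linear coefficient increases. Therefore
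\begin{equation}\label{eq:class}
r_t(\alpha)=f^\alpha_t(N_t(\alpha)),\qquad N_t(\alpha)=\sum_{i<t}c_i(\alpha),\qquad f^\alpha_t:\{0,\ldots,t\}\to\mathbb R\ \text{ nonincreasing}.
\end{equation}
We take Eq.~\eqref{eq:class} as the definition of the class.
\end{itemize}
Both classes are deterministic unless we say otherwise.

The algorithm of \cite{zly} outputs the quantiles of a mixture of a prior and the empirical distribution, so it is deterministic and monotone. Theorems 1 and 2 of that paper show that it equals FTRL on the \emph{non-linearized} losses, and that the uniform prior gives $\reg_T(\alpha)=O(R\sqrt T)$ for all $\alpha$. It has two costs. It stores the past scores, or $O(\sqrt T)$ counters after quantization, and it gives up the coverage frequency guarantee of OGD. The evidence that linearization has to be abandoned is an experiment in which copies of OGD cross. This leaves a question:
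\begin{center}
\emph{What is the best regret of a method that is both linearized and monotone?}
\end{center}

\subsection{Our Result}

For linearized FTRL the answer is
\[
\Theta\big(R\sqrt T\,\log^{1/4}T\big).
\]
\begin{itemize}
\item A one-line change makes OGD monotone and attains this rate at all levels (Theorem~\ref{thm:upper}). Each user keeps one integer and the clock, and users never communicate. The coverage frequency error is $O(T^{-1/2}\log^{1/4}T)$ at all levels.
\item No choice of regularizers does better (Theorem~\ref{thm:lower}). This is our main result. It shows that the regret bound of \cite{zly} is out of reach of monotone linearized FTRL.
\item With a shared random seed, the rate returns to $O(R\sqrt T)$ (Theorem~\ref{thm:random}). Thus any two of determinism, monotonicity and linearization allow FTRL to attain the minimax rate, while the three together do not.
\item For general first-order families, monotonicity rules out strong adaptivity by a polynomial margin (Theorem~\ref{thm:shift}). Algorithms that see the scores have no such limitation (Theorem~\ref{thm:full}).
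\end{itemize}

\subsection{Related Work}

\paragraph{Monotone online CP} Since \cite{zly}, several papers have enforced monotonicity by coupling the levels. Ding, Gibbs and Tibshirani \cite{dgt} combine OGD with a lazy isotonic projection, and obtain both coverage and regret bounds. Ochoa Rivera and Tewari \cite{ot} use joint projected and exponentiated gradient updates. Liu, Dobriban and Orabona \cite{ldo} extend lazy projection to arbitrary base learners, with coverage error $O(\sqrt{\log d/T})$ for $d$ levels. In these methods a central procedure sees all the levels, and regret is aggregated over levels. Our upper bound needs no coupling and holds at each level separately. We know of no earlier regret lower bound for uncoupled monotone methods beyond the single-level $\Omega(R\sqrt T)$.

\paragraph{Quantile tracking} Crossing of incremental quantile estimates is also known in the streaming literature \cite{hyr}. The closest ancestor of our update is the frugal estimator of Ma, Muthukrishnan and Sandler \cite{mms}, which takes random unit steps on a lattice. Driving all copies by one sequence of uniform variables is the usual monotone coupling of Markov chains.

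\paragraph{Discrepancy} Roth \cite{roth} proved that $T$ points in the unit square have $L^2$ discrepancy $\Omega(\sqrt{\log T})$, by summing orthogonal contributions from empty boxes. Hal\'asz \cite{halasz} proved the same for $L^1$. Our lower bound follows Roth's plan, with a concave truncation in the spirit of Burkholder's weak-type inequality \cite{burk}. These theorems do not apply directly, because an algorithm of the form \eqref{eq:class} need not come from a point set, and its effective step size can vary with the state. Our upper bound uses the van der Corput sequence, through a variance estimate of a classical kind \cite{hz}.

\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The fractional part of $x$ is $\{x\}$. We drop $\alpha$ from the notation when it is fixed, and we assume $T\ge2$.

\section{The Need for Ties}\label{sec:ties}

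Two rounds are enough to make OGD cross. Take $r_{t+1}=r_t+\eta(\alpha-c_t)$ with $r_0=0$ and $\eta\le R$, and take levels $\alpha<\alpha'<\alpha+1/2$. After the score $R$, the thresholds are $\eta\alpha$ and $\eta\alpha'$. The score $\eta\alpha'$ is then covered by the upper copy only, so
\[
r_2(\alpha')=2\eta\alpha'-\eta<2\eta\alpha=r_2(\alpha).
\]

The cause is a gap that is positive but smaller than one step. Nature can aim at any positive gap, and the two copies then move toward each other by a full step. An exact tie is harmless, because tied copies receive the same bit. Gaps should therefore open in whole steps, and at the average rate of $\alpha'-\alpha$ steps per round. Scheduling these openings evenly for all pairs of levels is a discrepancy problem.

\section{Algorithm and Analysis}

Algorithm~\ref{alg} replaces $\alpha$ in the OGD update by a bit whose time average is $\alpha$. For $t=\sum_i t_i2^i$ in binary, the \emph{van der Corput sequence} is $v_t=\sum_i t_i2^{-i-1}$.

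\begin{algorithm}[ht]
\caption{Dithered OGD, run separately at each level $\alpha$.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A step size $\eta>0$ and a sequence $v_0,v_1,\ldots\in[0,1)$, both common to all levels.
\STATE Set $r_0(\alpha)=0$.
\FOR{$t=0,\ldots,T-1$}
\STATE Output $r_t(\alpha)$ and observe $c_t(\alpha)$.
\STATE Set $r_{t+1}(\alpha)=r_t(\alpha)+\eta\big(\one[v_t<\alpha]-c_t(\alpha)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is monotone, by induction on $t$. All thresholds lie in $\eta\Z$. If the thresholds at $\alpha<\alpha'$ are tied, they receive the same bit, and $\one[v_t<\alpha]\le\one[v_t<\alpha']$. Otherwise their gap is at least $\eta$, and it shrinks by at most $\eta$.

It is also linearized FTRL. With $e_t=\sum_{i<t}(\one[v_i<\alpha]-\alpha)$ and $G_t=\sum_{i<t}g_i$,
\begin{equation}\label{eq:closed}
r_t=\eta(e_t-G_t)=\argmin_r\Big[\frac{(r-\eta e_t)^2}{2\eta}+rG_t\Big].
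\end{equation}
All proofs below are in Appendix~\ref{app}.

\subsection{Analysis: Upper Bound}

\begin{theorem}\label{thm:upper}
Let $m=\lceil\log_2T\rceil$. Run Algorithm~\ref{alg} with the van der Corput sequence and $\eta=RT^{-1/2}m^{-1/4}$. For every score sequence, level $\alpha\in[0,1]$ and time interval $I$,
\[
\reg_T(\alpha)\lesssim R\sqrt T\log^{1/4}T,\qquad\Big|\sum_{t\in I}(c_t(\alpha)-\alpha)\Big|\le\sqrt T\,m^{1/4}+2m+2 .
\]
\end{theorem}

The center $\eta e_t$ of the regularizer fluctuates by about $\eta\sqrt{\log T}$, and nature can collect that amount in each round. Balancing $\eta T\sqrt{\log T}$ against $R^2/\eta$ gives the exponent $1/4$. If $T$ is unknown, restarting all copies at powers of two preserves monotonicity and both rates.

\subsection{Analysis: Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ such that the following holds for all sufficiently large $T$. For every monotone algorithm of the form \eqref{eq:class}, there are a level $\alpha\in[1/4,3/4]$ and a score sequence in $\{0,R\}^T$ with
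\[
\reg_T(\alpha)\ge\kappa R\sqrt T\log^{1/4}T .
\]
\end{theorem}

\paragraph{Proof idea} Let $R=1$, and suppose the regret is at most $B$. The state of a copy is the lattice point $(t,N_t)$. The slope $f_t(n)-f_t(n+1)$ acts as a step size, and it is typically at least of order $1/B$. We study the \emph{drift}
\begin{equation}\label{eq:drift}
\Delta(t,n)=(1-\alpha)f_{t+1}(n)+\alpha f_{t+1}(n+1)-f_t(n),
\end{equation}
which vanishes for constant-step OGD.

Monotonicity forces two levels at a distance of order $1/k$ to agree exactly, up to a shift of $n$, on most $k\times k$ boxes of states. These play the role of Roth's empty boxes. On such a box the two drifts differ by the slope times the distance between the levels. So one of the two levels has average drift at least of order $1/(kB)$ in magnitude.

The drift is also the discrete curl of the slack in the adversary's dynamic program, and the slack is typically $O(B/T)$. Each of about $\log T$ scales $k$ thus contributes an orthogonal component of size $1/B$ to a function of size $B/T$. This gives $\sqrt{\log T}/B\lesssim B/T$.

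\subsection{Extension: Shared Randomness}

Nature can exploit the fluctuations of a deterministic dither because they must revert. An independent dither avoids this.

\begin{theorem}\label{thm:random}
Run Algorithm~\ref{alg} with $\eta=R/\sqrt T$ and $v_t$ iid uniform on $[0,1)$. Let each score $r^*_t$ be an arbitrary function of $v_0,\ldots,v_{t-1}$. The algorithm is monotone on every sample path, and $\E[\reg_T(\alpha)]\le\frac32R\sqrt T$ for all $\alpha$.
\end{theorem}

\subsection{Extension: Continual Distribution Shift}

The discounted algorithm of \cite{zly} handles one prescribed time scale. A \emph{strongly adaptive} algorithm handles all time scales at once. Without monotonicity, a first-order family can guarantee $\reg_I(\alpha)\lesssim R\sqrt{|I|\log T}$ for all $I$, by running the method of \cite{jun} on the linear losses $r\mapsto g_tr$. With monotonicity this is impossible.

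\begin{theorem}\label{thm:shift}
Let $R=1$ and $B\ge1$. Consider a monotone first-order family, possibly with a shared random seed. Suppose that on iid uniform scores, $\E[\reg_T(\alpha)]\le B$ for all $\alpha\in[1/3,2/3]$. Let $w$ be a positive integer with $w\le\sqrt{T/B}/180$.
\begin{itemize}
\item On some score sequence and some interval of length $w$, level $2/3$ has expected coverage frequency at least $0.99$.
\item If the family is deterministic, then $\reg_I(2/3)\ge w/10$ for some score sequence and some interval $I$ of length $w$.
\end{itemize}
Consequently, if a deterministic monotone first-order family guarantees $\reg_I(\alpha)\le\Lambda\sqrt{|I|}$ for all $I$ and $\alpha$, where $\Lambda\ge1$, then $\Lambda\gtrsim T^{1/10}$.
\end{theorem}

So $O(\sqrt T)$ regret forces a reaction time of $\Omega(T^{1/4})$ rounds. A copy that has detected a shift cannot descend quickly, because a lower copy that has detected nothing may be just beneath it. Access to the scores removes the obstruction.

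\begin{theorem}\label{thm:full}
There is a deterministic monotone algorithm that observes the scores and guarantees $\reg_I(\alpha)\lesssim R\sqrt{|I|\log T}$ for all score sequences, intervals $I$ and levels $\alpha$.
\end{theorem}

Theorem~\ref{thm:full} is included to complete the separation. It combines known tools: multiplicative weights over objectives and intervals \cite{lnpr,kgj}, and monotone rearrangement \cite{cfg}.

\section{Conclusion}

Linearized methods can be made monotone, but this has a cost. For deterministic FTRL the cost is a factor of exactly $\Theta(\log^{1/4}T)$ in the regret. For strongly adaptive regret it is polynomial in $T$.

Two questions remain open. Theorem~\ref{thm:lower} does not cover first-order families that use the order of their past bits, such as OGD with decaying steps. We do not know whether a deterministic monotone family of that kind can attain $O(R\sqrt T)$. Theorem~\ref{thm:shift} does cover these families, but we do not claim that its exponents are optimal.

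\appendix
\section{Omitted Proofs}\label{app}

By scaling, we take $R=1$ throughout.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: the dither} Let $t<2^m$. Split $\{0,\ldots,t-1\}$ into blocks, one for each $i$ with $t_i=1$. Block $i$ consists of the integers that have bit $i$ equal to $0$ and agree with $t$ in all higher bits. On this block the van der Corput sequence takes the values $2^{-i}(j+\theta_i)$ for $0\le j<2^i$, where $\theta_i=\sum_{l>i}t_l2^{i-l-1}$. Hence
\[
e_t=\sum_{i<m}t_i\big(\one[\theta_i<\{2^i\alpha\}]-\{2^i\alpha\}\big).
\]
So $|e_t|\le m$. This also holds for $t=2^m$, where there is a single block.

Now let $t$ be uniform on $\{0,\ldots,2^m-1\}$, and let $\bar e=\E[e_t]$. Flipping bit $l$ changes the $l$-th summand by at most $1$, and leaves the summands $i>l$ unchanged. For $i<l$, the bits $t_{i+1},\ldots,t_{l-1}$ confine $\theta_i$ to one of $2^{l-i-1}$ disjoint intervals. The $i$-th summand can change only if that interval contains $\{2^i\alpha\}$, which has probability at most $2^{-(l-i-1)}$. The flip therefore changes $e_t$ by at most $1+\sum_{q\ge0}2^{-q/2}<4.5$ in $L^2$. The Efron--Stein inequality gives $\mathrm{Var}(e_t)\le4.5^2m/4$. Since $2^m\le2T$, Cauchy--Schwarz yields
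\[
\sum_{t<T}|e_t-\bar e|\le4T\sqrt m .
\]

\paragraph{Step 2: regret} By convexity, the regret against $u\in[0,1]$ is at most $\sum_tg_t(r_t-u)$. Using Eq.~\eqref{eq:closed} and $2\sum_tg_tG_t=G_T^2-\sum_tg_t^2$, this equals
\[
\eta\sum_tg_t(e_t-\bar e)+\frac\eta2\sum_tg_t^2+(\eta\bar e-u)G_T-\frac\eta2G_T^2
\ \le\ 4\eta T\sqrt m+\frac{\eta T}2+\frac{(1+\eta m)^2}{2\eta}\ \lesssim\ \sqrt T\,m^{1/4}.
\]

\paragraph{Step 3: coverage} A threshold that is at least $1$ cannot increase, and a negative threshold cannot decrease. So $r_t\in[-\eta,1+\eta]$. Since $G_t=e_t-r_t/\eta$, any two values of $G_t$ differ by at most $2m+1/\eta+2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $L=\log T$ and $B=\kappa\sqrt T L^{1/4}$, where the constant $\kappa\in(0,1]$ is chosen at the end. Suppose that $\reg_T(\alpha)\le B$ for all $\alpha\in[1/4,3/4]$ and all binary score sequences. Set
\[
H=T^{0.05},\qquad\mathcal K=\{3^j:T^{0.01}\le3^j\le T^{0.02}\},\qquad K=\max\mathcal K .
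\]
Then $|\mathcal K|\asymp L$ and $B^2/T\le\sqrt L$. We take $T$ large, so in particular $B\ge\sqrt T$. All $o(1)$ terms refer to $T\to\infty$, and are uniform in the level and in the parameters $k,h$ below. Steps 1--4 concern one fixed level $\alpha\in[1/4,3/4]$. Monotonicity in $\alpha$ first enters in Step 5.

\paragraph{Step 1: the adversary's value function}
A \emph{state} is a pair $z=(t,n)$, where $n$ is called the position, and we write $f(z)=f_t(n)$. The bit $c$ moves $z$ to $z+\mathbf e_c$, where $\mathbf e_c=(1,c)$. Move $0$ is \emph{feasible} if $f(z)<1$, and is then produced by the score $1$. Move $1$ is feasible if $f(z)\ge0$, and is then produced by the score $0$. No score produces an infeasible move. A state is \emph{reachable} if a feasible path leads to it from $(0,0)$.

The reachable positions at each time form an interval. Indeed, suppose they are $a,\ldots,b$ at time $t$. Each $n\in(a,b]$ has $f_t(n)<1$ or $f_t(n-1)\ge0$, so it is reachable at time $t+1$. The only other candidates are $a$ and $b+1$.

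For reachable $z$, let $V(z)$ be the maximum of $\sum(c-\alpha)f$ over feasible paths to $z$. Define the \emph{slack} of a feasible move from $z$ by
\[
s_c(z)=V(z+\mathbf e_c)-V(z)-(c-\alpha)f(z)\ge0,
\]
and set $s_c=0$ elsewhere on $\Z^2$. For $u\in[0,1]$, let $V_u(t,n)=V(t,n)-u(n-\alpha t)$, and let $\rho_t(u)$ be its maximum over reachable $n$. Along any feasible move,
\begin{equation}\label{eq:inc}
V_u(z+\mathbf e_c)-V_u(z)=s_c(z)+(c-\alpha)(f(z)-u).
\end{equation}
When a feasible path is produced by binary scores, its regret against $u$ equals $\sum(c-\alpha)(f-u)$. Thus $\rho_T(u)\le B$.

We use two kinds of rounds.
\begin{itemize}
\item A \emph{push} plays the score $u$. The last term of Eq.~\eqref{eq:inc} is then at least $|f(z)-u|/4$.
\item A \emph{coin} plays the score $0$ with probability $\alpha$, and $1$ otherwise. If $0\le f(z)<1$, then $c$ is Bernoulli$(\alpha)$ and the last term has mean zero. Otherwise the last term is nonnegative.
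\end{itemize}
Let $X_t(u)$ be the position after $t$ pushes, and let $Y_t(u)$ be the smallest maximizer of $V_u(t,\cdot)$. A push from $Y_t(u)$ shows that $\rho_{t+1}(u)-\rho_t(u)\ge|f_t(Y_t(u))-u|/4$. Hence $0=\rho_0(u)\le\cdots\le\rho_T(u)\le B$. Summing this inequality, and summing Eq.~\eqref{eq:inc} along $X$, gives
\begin{equation}\label{eq:close}
\sum_{t<T}|f_t(X_t(u))-u|\le4B,\qquad\sum_{t<T}|f_t(Y_t(u))-u|\le4B .
\end{equation}
At the state $(t,X_t(u))$ we have $V_u\ge0$ and $V_0,V_1\le B$. Therefore
\begin{equation}\label{eq:strip}
|X_t(u)-\alpha t|\le8B\qquad\text{for }u\in[1/8,7/8].
\end{equation}

\paragraph{Step 2: typical states}
Call a time $t\in\{0,\ldots,T-1\}$ \emph{calm} if $f_t(X_t(1/8))\in(0,1/4)$ and $f_t(X_t(7/8))\in(3/4,1)$. By Eq.~\eqref{eq:close}, at most $64B$ times are not calm. For calm $t$ and $u\in[1/3,2/3]$, let $n_t(u)$ be the unique $n$ with $f_t(n+1)<u\le f_t(n)$. Then $X_t(7/8)\le n_t(u)<X_t(1/8)$, so $|n_t(u)-\alpha t|\le8B$.

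From now on $t$ is uniform on $\{0,\ldots,T-1\}$ and $u$ is independent and uniform on $[1/3,2/3]$. An event that mentions an undefined quantity is deemed not to occur. Replacing $t$ by $t+h$, with $|h|\le H$, changes any probability by $o(1)$.

Let $\mu(z)=\P[(t,n_t(u))=z]$. This measure has mass $1-o(1)$ and is supported on $O(BT)$ states. At a calm time $t$, the set $\{u:n_t(u)=n\}$ is an interval of length $\ell=T\mu(t,n)/3$, and its interior contains no value of $f_t$. The integral of $|f_t(X_t(u))-u|$ over it is thus at least $\ell^2/4$. With Eq.~\eqref{eq:close}, we get
\begin{equation}\label{eq:mu}
\frac T3\mu(t,n)\le f_t(n)-f_t(n+1),\qquad\sum_z\mu(z)^2\lesssim\frac B{T^2}.
\end{equation}

Call $(t,u)$ \emph{safe} if all times within $H$ of $t$ are calm, and all states within $H$ of $(t,n_t(u))$ in both coordinates are reachable and have $0<f<1$. These states form the \emph{safe region}. Both moves are feasible there.

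\begin{lemma}\label{lem:typ}
Each of the following has probability $1-o(1)$.
\begin{enumerate}
\item[(i)] $(t,u)$ is safe.
\item[(ii)] $|X_t(u)-n_t(u)|\le L$ and $|Y_t(u)-n_t(u)|\le L$.
\item[(iii)] $|n_{t+h}(u)-n_t(u)-\alpha h|\le3L\sqrt{|h|}$, for any fixed integer $h$ with $1\le|h|\le H/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All times within $H$ of $t$ are calm, except with probability $O(HB/T)=o(1)$. There are $O(HT)$ states $(t,n)$ with $n$ within $3H$ of $X_t(1/8)$ or $X_t(7/8)$. By Eq.~\eqref{eq:mu} and Cauchy--Schwarz, their $\mu$-measure is $O(\sqrt{HB/T})=o(1)$. The two paths move by at most one position per round. So outside these two events, every $(t',n')$ within $H$ of $(t,n_t(u))$ has $X_{t'}(7/8)\le n'\le X_{t'}(1/8)$. Such a state is reachable and has $0<f<1$.

For the other parts we need a localization bound. If $W\in\{0,\ldots,t\}$ is a random position with $\E|f_t(W)-u|\le e$, and $1\le D\le B$, then
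\begin{equation}\label{eq:loc}
\P\big[|W-n_t(u)|>D\big]\lesssim\sqrt{eB/D}.
\end{equation}
To see this, fix a calm $t$, and mark the multiples of $\lfloor D\rfloor$ in $[0,t]$ that are within $9B$ of $\alpha t$. There are $O(B/D)$ marks. If $|W-n_t(u)|>D$, then the value of $f_t$ at some mark lies between $u$ and $f_t(W)$. So for any $\theta>0$, either $u$ is within $\theta$ of a marked value, or $|f_t(W)-u|>\theta$. The total probability is $O(\theta B/D+e/\theta)$, and optimizing $\theta$ gives Eq.~\eqref{eq:loc}.

(ii) Apply Eq.~\eqref{eq:loc} with $e=4B/T$ and $D=L$. The bound is $O(L^{-1/4})$.

(iii) By shifting $t$ we may assume $h>0$. In each round, independently, play a push with probability $h^{-1/2}$ and a coin otherwise. Let $Z_t$ be the resulting position. Summing Eq.~\eqref{eq:inc} gives $\E|f_t(Z_t)-u|\le4\sqrt hB/T$. By Eq.~\eqref{eq:loc}, with probability $1-o(1)$ both $|Z_t-n_t(u)|$ and $|Z_{t+h}-n_{t+h}(u)|$ are at most $L\sqrt h$.

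If in addition $(t,u)$ is safe, the path stays in the safe region during these $h$ rounds. Toss a coin in every round, whether or not it is used. Then $|Z_{t+h}-Z_t-\alpha h|$ is at most the number of pushes plus the deviation of a Binomial$(h,\alpha)$ variable from its mean. This bound has expectation at most $2\sqrt h$, so it exceeds $L\sqrt h$ with probability at most $2/L$.
\end{proof}

\paragraph{Step 3: the slack is small near typical states}
Let $S_k(z)$ be $k^{-2}$ times the sum of $s_0+s_1$ over the points within $k$ of $z$ in both coordinates.

\begin{lemma}\label{lem:slack}
Let $k$ be uniform on $\mathcal K$, independently of $(t,u)$. For $A\ge1$,
\[
\P\big[S_k(t,n_t(u))>AB/T\big]\lesssim1/A+o(1).
\]
\end{lemma}

\begin{proof}
First fix $k$, and suppose that $(t,u)$ satisfies (i) and (ii) of Lemma~\ref{lem:typ}. Start at $(t,Y_t(u))$ and play $3k^2$ coins. The path stays in the safe region, so it is a Bernoulli$(\alpha)$ walk. By Eq.~\eqref{eq:inc}, its expected total slack is at most $\rho_{t+3k^2}(u)-\rho_t(u)$. Consider the region
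\[
\mathcal P=\{(t+i,n):k^2/2\le i<3k^2,\ |n-n_t(u)-\alpha i|\le5k\}.
\]
By the local limit theorem for the binomial distribution, the walk uses each move from a state of $\mathcal P$ with probability $\gtrsim1/k$. Hence $\sum_{\mathcal P}(s_0+s_1)\lesssim k(\rho_{t+3k^2}(u)-\rho_t(u))$.

Let $h$ be a uniform integer in $[k^2,2k^2]$, and let $a=\lfloor\alpha h\rfloor$. If $|n-n_t(u)-a|\le2k$, then $S_k(t+h,n)$ involves only states of $\mathcal P$ with $|i-h|\le k$. Each $i$ meets this condition with probability $O(1/k)$. So
\begin{equation}\label{eq:max}
\E_h\max_{|n-n_t(u)-a|\le2k}S_k(t+h,n)\lesssim\frac{\rho_{t+3k^2}(u)-\rho_t(u)}{k^2}.
\end{equation}
For each $u$, the right side sums to at most $3B$ over $t$.

Let $E=\{z:S_k(z)>AB/T\}$, and let $E^+$ be $E$ enlarged by $k$ in the position coordinate. Let $U_k$ denote convolution in that coordinate with the uniform law on $\{0,\ldots,k-1\}$. Let $\tau_h$ denote translation by $(h,a)$. Eq.~\eqref{eq:max} and Markov's inequality give
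\[
\E_h\big[(\tau_hU_k\mu)(E^+)\big]\lesssim1/A+o(1).
\]
Also $\mu(E)\le(U_k\mu)(E^+)$. It remains to show that
\begin{equation}\label{eq:tv}
\E_{k,h}\|\tau_hU_k\mu-U_k\mu\|_1=o(1).
\end{equation}

Let $k'=k\lceil L^2\rceil$. The point $(t+h,n_t(u)+a)$ has law $\tau_h\mu$, and the law of $(t+h,n_{t+h}(u))$ is within $o(1)$ of $\mu$. By Lemma~\ref{lem:typ}(iii), their positions differ by $O(Lk)=o(k')$ with probability $1-o(1)$. Hence $\|\tau_hU_{k'}\mu-U_{k'}\mu\|_1=o(1)$.

Next we compare the two smoothing scales. The Fourier multiplier of $U_k-U_{k'}$ at $\theta\in[-\pi,\pi]$ has modulus $\lesssim\min\{k'|\theta|,1,1/(k|\theta|)\}$. Its squares sum to $O(\log L)$ over $k\in\mathcal K$. The function $U_k\mu-U_{k'}\mu$ is supported on $O(BT)$ points. By Cauchy--Schwarz, Plancherel and Eq.~\eqref{eq:mu},
\[
\sum_{k\in\mathcal K}\|U_k\mu-U_{k'}\mu\|_1^2\lesssim BT\cdot\log L\cdot\frac B{T^2}\le\sqrt L\log L=o(|\mathcal K|).
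\]
The triangle inequality now gives Eq.~\eqref{eq:tv}.
\end{proof}

\paragraph{Step 4: the drift is small at most scales}
The lines $t\in k\Z$, $n\in k\Z$ and $t-n\in k\Z$ cut the plane into \emph{$k$-triangles}. Each is the union of nine $(k/3)$-triangles, its \emph{children}. Let $Q_k$ be the triangle with vertices $0$, $k\mathbf e_0$ and $k\mathbf e_1$. Let $b_k$ be the function that is affine on each $(k/3)$-triangle, equals $k/3$ at the centroid of $Q_k$, and vanishes at all other vertices of $(k/3)$-triangles. It vanishes outside the interior of $Q_k$, and $\beta_k=\sum_{z\in\Z^2}b_k(z)\asymp k^3$.

Given $k$, draw $\zeta\in\Z^2$ from $b_k/\beta_k$, and set $x=(t,n_t(u))-\mathbf e_0-\zeta$. With the drift from Eq.~\eqref{eq:drift}, define
\[
\mu_k(x)=\frac1{\beta_k}\sum_zb_k(z-x)\,\mu(z+\mathbf e_0),\qquad
\Delta_k(x)=\frac1{\beta_k}\sum_zb_k(z-x)\,\Delta(z).
\]
Then $\mu_k$ is the law of $x$ given $k$. Fix $\varepsilon=1/200$. Call the sample $(k,t,u,\zeta)$ \emph{rough} for $\alpha$ if $(t,u)$ is safe and
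\begin{equation}\label{eq:rough}
k|\Delta_k(x)|\ge\frac{\varepsilon T}6\mu_k(x).
\end{equation}

\begin{lemma}\label{lem:rough}
For $k$ uniform on $\mathcal K$ and $A\ge1$, we have $\P[\text{rough}]\lesssim1/A+A^3\kappa^4+o(1)$.
\end{lemma}

\begin{proof}
Call $(k,x)$ \emph{admissible} if it can arise from a safe pair $(t,u)$. In a safe region, comparing the two paths from $z$ to $z+\mathbf e_0+\mathbf e_1$ cancels $V$ and gives
\[
\Delta(z)=s_1(z)+s_0(z+\mathbf e_1)-s_0(z)-s_1(z+\mathbf e_0).
\]
For admissible $(k,x)$ and $b=b_k(\cdot-x)$, summation by parts then yields
\begin{equation}\label{eq:parts}
\beta_k\Delta_k(x)=\sum_zs_1(z)\big[b(z)-b(z-\mathbf e_0)\big]-\sum_zs_0(z)\big[b(z)-b(z-\mathbf e_1)\big].
\end{equation}

Identify a translated $k$-triangle $Q$ with the set of $z\in\Z^2$ for which it contains $z$, $z-\mathbf e_0$ and $z-\mathbf e_1$. Then $|Q|=k(k\pm1)/2$, and the children partition $Q$. Let $\bar s_c(Q)$ be the average of $s_c$ on $Q$, and set
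\[
\mathcal D(Q)=\sum_{c\in\{0,1\}}\ \sum_{Q'\text{ child of }Q}|Q'|\big(\bar s_c(Q')-\bar s_c(Q)\big)^2 .
\]
Each bracket in Eq.~\eqref{eq:parts} is bounded by $1$ in absolute value, vanishes off $Q_k+x$, is constant on each child, and sums to zero. Cauchy--Schwarz gives $(\beta_k\Delta_k(x))^2\lesssim k^2\mathcal D(Q_k+x)$, that is,
\begin{equation}\label{eq:coef}
(k\Delta_k(x))^2\lesssim k^{-2}\mathcal D(Q_k+x).
\end{equation}

Let $\lambda=3AB/T$, and call $Q$ \emph{light} if $\bar s_0(Q)+\bar s_1(Q)\le\lambda$. Let $\phi(y)=\lambda^2(1-e^{-y/\lambda})$. By concavity,
\[
\mathcal J(Q)=\sum_c\Big[|Q|\phi(\bar s_c(Q))-\sum_{Q'\text{ child of }Q}|Q'|\phi(\bar s_c(Q'))\Big]\ge0
\]
for every $Q$. If $Q$ is light, the averages on its children lie in $[0,10\lambda]$, because the slack is nonnegative. On that range $\phi''\le-e^{-10}$. So $\mathcal D(Q)\lesssim\mathcal J(Q)$ for light $Q$.

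Translate all the triangulations by a common vector $\omega\in\{0,\ldots,K-1\}^2$. Inside one $K$-triangle, the sum of $\mathcal J$ over all triangles with sides in $\mathcal K$ telescopes. It is at most $2\lambda^2$ times the size of that $K$-triangle. Admissible triangles lie within $O(B)$ of the segment $\{(t,\alpha t):0\le t\le T\}$, so the $K$-triangles containing them have total size $O(BT)$. For uniform $\omega$, a given $Q_k+x$ belongs to the translated $k$-triangulation with probability $k^{-2}$. Averaging over $\omega$ and using Eq.~\eqref{eq:coef},
\begin{equation}\label{eq:parseval}
\sum_{\substack{(k,x)\text{ admissible}\\Q_k+x\text{ light}}}(k\Delta_k(x))^2\lesssim\lambda^2BT .
\end{equation}

We now split the rough samples into three groups.
\begin{itemize}
\item \emph{$Q_k+x$ is not light.} The triangle has at least $k^2/3$ points, all within $k$ of $(t,n_t(u))$. So $S_k(t,n_t(u))>AB/T$. By Lemma~\ref{lem:slack}, the probability is $O(1/A)+o(1)$.
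\item \emph{$\mu_k(x)<1/(ABT)$.} Since $\mu_k$ is supported on $O(BT)$ points, the probability is $O(1/A)$.
\item \emph{The rest.} Here $\mu_k(x)\le ABT\mu_k(x)^2\lesssim(AB/T)(k\Delta_k(x))^2$ by Eq.~\eqref{eq:rough}. By Eq.~\eqref{eq:parseval}, the probability is at most a constant times
\[
\frac1{|\mathcal K|}\cdot\frac{AB}T\cdot\lambda^2BT\asymp\frac{A^3B^4}{LT^2}=A^3\kappa^4.\qedhere
\]
\end{itemize}
\end{proof}

\paragraph{Step 5: nearby levels are tied on most boxes}
We now compare two levels. Unprimed quantities belong to $\alpha$, and primed quantities to $\alpha'$.

\begin{lemma}\label{lem:tie}
Fix $k\in\mathcal K$ and levels $\alpha$ and $\alpha'=\alpha+\varepsilon/k$ in $[1/4,3/4]$. With probability at least $3/4-o(1)$ over $(t,u)$, there is an integer $d$ such that
\[
f'_{\tau}(n+d)=f_{\tau}(n)\qquad\text{whenever }|\tau-t|\le2k\text{ and }|n-n_t(u)|\le2k .
\]
\end{lemma}

\begin{proof}
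For a state $z=(\tau,n)$ reachable by $\alpha$, let $d(z)$ be the largest value of $N_\tau(\alpha')-N_\tau(\alpha)$ over score sequences with $N_\tau(\alpha)=n$. Monotonicity has three consequences.
\begin{enumerate}
\item[(a)] $f'_\tau(n+d(z))\ge f_\tau(n)$.
\item[(b)] $d$ does not decrease along a feasible move. Extend a maximizing sequence by a score that produces the move, and note that $c(\alpha')\ge c(\alpha)$.
\item[(c)] If $0<f(z)<1$ and (a) is strict, then $d(z+\mathbf e_0)>d(z)$. Extend a maximizing sequence by the score $\min\{1,f'_\tau(n+d(z))\}$, which is covered at $\alpha'$ and missed at $\alpha$.
\end{enumerate}

Fix $u$, and let $d_\tau=d(\tau,X_\tau(u))$. This is a nondecreasing integer sequence starting from $0$. By Eq.~\eqref{eq:close}, some time $\tau_1\ge T-O(B)$ is calm for $\alpha'$ and has $f_{\tau_1}(X_{\tau_1}(u))\ge1/4$. At that time (a) implies $X_{\tau_1}(u)+d_{\tau_1}<X'_{\tau_1}(1/8)$. By Eq.~\eqref{eq:strip}, $d_{\tau_1}\le\varepsilon T/k+16B$. With $h=24k$, it follows that $d_{t-h}=d_{t+h}$ except with probability at most
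\[
\frac{2h}T\Big(\frac{\varepsilon T}k+16B\Big)+o(1)=48\varepsilon+o(1)\le\frac14+o(1).
\]

By Lemma~\ref{lem:typ}, with probability $1-o(1)$ the pair $(t,u)$ is safe and $X_{t\pm h}(u)$ is within $k$ of $n_t(u)\pm\alpha h$. Suppose all these events hold. Both $\alpha h$ and $(1-\alpha)h$ are at least $6k$. So every $(\tau,n)$ with $|\tau-t|\le2k+1$ and $|n-n_t(u)|\le2k$ lies on a path with steps $\mathbf e_0,\mathbf e_1$ from $(t-h,X_{t-h}(u))$ to $(t+h,X_{t+h}(u))$. That path is in the safe region, hence feasible. By (b), $d$ is constant on all these states. By (c), equality holds in (a) on the claimed box.
\end{proof}

\paragraph{Step 6: the contradiction}
Suppose the conclusion of Lemma~\ref{lem:tie} holds, and $(t,u)$ is safe for both levels. Use the same $\zeta$ for both. Then $n'_t(u)=n_t(u)+d$, so $x'=x+(0,d)$. For $z=(\tau,n)$ with $b_k(z-x)>0$, the tie gives $\mu'(z+\mathbf e_0+(0,d))=\mu(z+\mathbf e_0)$. By Eqs.~\eqref{eq:drift} and \eqref{eq:mu}, it also gives
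\[
\Delta(z)-\Delta'(z+(0,d))=\frac\varepsilon k\big(f_{\tau+1}(n)-f_{\tau+1}(n+1)\big)\ge\frac{\varepsilon T}{3k}\,\mu(z+\mathbf e_0).
\]
Averaging with weights $b_k(z-x)/\beta_k$, we obtain
\[
\mu'_k(x')=\mu_k(x),\qquad k\Delta_k(x)-k\Delta'_k(x')\ge\frac{\varepsilon T}3\mu_k(x).
\]
So the sample is rough for at least one of $\alpha$ and $\alpha'$. For every $k$ and every such pair of levels, this happens with probability at least $3/4-o(1)$.

Finally, draw $\alpha$ uniformly from the multiples of $\varepsilon/K$ in $[1/3,2/3]$, and independently draw $k$ uniformly from $\mathcal K$. Since $k$ divides $K$ and $k\ge T^{0.01}$, the laws of $(\alpha,k)$ and $(\alpha+\varepsilon/k,k)$ are within $o(1)$ in total variation. Lemma~\ref{lem:rough} therefore bounds the probability of roughness at both levels, and
\[
3/4\le C\big(1/A+A^3\kappa^4\big)+o(1)
\]
for an absolute constant $C\ge1$. Choose $A=4C$, and then choose $\kappa$ with $CA^3\kappa^4\le1/4$. The inequality fails for large $T$, which is a contradiction. \qed

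\subsection{Proof of Theorem~\ref{thm:random}}

Let $a_t=\one[v_t<\alpha]$. Expanding $(r_{t+1}-u)^2$ and summing gives, for every $u\in[0,1]$,
\[
\sum_t(c_t-a_t)(r_t-u)\le\frac1{2\eta}+\frac{\eta T}2=\sqrt T .
\]
By convexity, $\reg_T(\alpha)\le\sqrt T+\sum_t(a_t-\alpha)r_t+|\sum_t(a_t-\alpha)|$. The middle term has mean zero, because $r_t$ is independent of $v_t$. The last term has mean at most $\sqrt T/2$. The monotonicity argument after Algorithm~\ref{alg} holds for every sequence $v$. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}

Call the run on iid uniform scores $U_t$ the \emph{reference run}. Let $\tilde r_t(\alpha)$ be its thresholds clipped to $[0,1]$. Clipping does not increase the loss, and for $r\in[0,1]$ we have $\E[l_\alpha(r,U_t)-l_\alpha(\alpha,U_t)]=(r-\alpha)^2/2$. Hence $\sum_t\E(\tilde r_t(\alpha)-\alpha)^2\le2B$ for $\alpha\in[1/3,2/3]$.

Choose a uniformly random window of $w$ consecutive rounds $\tau_1,\ldots,\tau_w$. Since $w\le T/2$, we have $\E(\tilde r_{\tau_j}(\alpha)-\alpha)^2\le4B/T$ for each $j$. For $1\le i\le w$, set
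\[
b_i=\frac23-\frac i{3w},\qquad\alpha_i=b_i+\frac1{6w}.
\]
Let $E_i$ be the event that, in the reference run, $r_{\tau_j}(\alpha_i)<b_j$ for all $j<i$ and $r_{\tau_i}(\alpha_i)\ge b_i$. A failure at index $j\le i$ requires $|\tilde r_{\tau_j}(\alpha_i)-\alpha_i|\ge|i-j-\frac12|/(3w)$. By Chebyshev's inequality,
\[
\P[E_i\text{ fails}]\le\frac{36w^2B}T\sum_{q\ge0}\Big(q-\frac12\Big)^{-2}\le\frac{324w^2B}T\le0.01 .
\]

Now replace the score in each round $\tau_j$ by $\min\{U_{\tau_j},b_j\}$, keeping the same seed. A threshold below $b_j$ receives the same bit as before. So on $E_i$, the copy at level $\alpha_i$ outputs the same thresholds as in the reference run up to and including round $\tau_i$. By monotonicity, in the modified run
\[
r_{\tau_i}(2/3)\ge r_{\tau_i}(\alpha_i)\ge b_i\ge\max\{r^*_{\tau_i},1/3\}.
\]
In expectation, level $2/3$ thus covers with a threshold of at least $1/3$ in at least $0.99w$ rounds of the window. Fixing a window and scores that achieve this average proves the first claim.

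If the family is deterministic, change each score in that window to $0$ if level $2/3$ covered it, and to $1$ otherwise. The bits and thresholds of that level are unchanged. Its regret on the window against the comparator $0$ is
\[
\sum_i\Big(c_{\tau_i}-\frac23\Big)r_{\tau_i}\ge\frac{0.99w}9-\frac23\cdot0.01w\ge\frac w{10}.
\]

For the last claim, take $B=\Lambda\sqrt T$ and $w=\lfloor T^{1/4}/(180\sqrt\Lambda)\rfloor$. Either $w=0$ or $w/10\le\Lambda\sqrt w$. In both cases $w+1\le101\Lambda^2$, so $T^{1/4}\lesssim\Lambda^{5/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

Let $\Gamma=\{0,1/T,\ldots,1\}$ and $\lambda_I=\min\{1/2,\sqrt{\log T/|I|}\}$. For $\alpha,u\in\Gamma$ and each interval $I$, keep the positive weight
\[
W_t(\alpha,u,I)=\prod_{i\in I,\ i<t}\Big(1+\lambda_I\big[l_\alpha(r_i(\alpha),r^*_i)-l_\alpha(u,r^*_i)\big]\Big).
\]
In round $t$, let the pair $(a,U)$ have law on $\Gamma^2$ proportional to $\sum_{I\ni t}\lambda_IW_t(\cdot,\cdot,I)$. Let $(a,U')$ be the comonotone coupling of the same two marginals. Output $r_t(\alpha)=\E[U'\mid a=\alpha]$, which lies in $[0,1]$ and is nondecreasing on $\Gamma$.

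We have $l_\alpha(r,y)=(r-y)_+-\alpha(r-y)$, and the comonotone coupling maximizes $\E[aU]$. Together with Jensen's inequality, this shows that for every $y$,
\[
\E\,l_a(r_t(a),y)\le\E\,l_a(U',y)\le\E\,l_a(U,y).
\]
So the total weight never increases, and every weight is at most $(T+1)^4$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the regret of level $\alpha$ against $u$ on $I$ is at most $4\log(T+1)/\lambda_I+\lambda_I|I|$. This is $O(\sqrt{|I|\log T})$ when $\lambda_I<1/2$. Otherwise $|I|\le4\log T$, and the trivial bound $|I|$ suffices.

For $\alpha\notin\Gamma$, output the threshold of the grid point just below $\alpha$. This preserves monotonicity. Rounding the level and the comparator changes the regret by $O(|I|/T)$. \qed

\end{document}
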